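# Larger Is Not Optimal: A Barrier for Monotone Margin Objectives on Gaussian Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Optimal margin Distribution Machine (ODM) differs from the usual margin methods in that it penalizes margins for being too large. We prove that on Gaussian classes this penalty can save exponentially many examples. Call a Euclidean-regularized objective *monotone* if raising a margin never increases it. For two equally likely Gaussian classes with opposite means and a common covariance, we determine, sample by sample, the least error that monotone objectives can reach. The answer is the same for linear classifiers, RBF machines without offset, and two-layer networks taken together as for linear classifiers alone. When the covariance has eigenvalues $j^{-a}$ and the mean has squared coefficients $j^{-1-ar}$, with $a>1$ and $0<r<1$, this error is $m^{-\cot^2(\pi r/4)+o(1)}$ from $m$ examples. The linear hard-margin SVM has error $m^{-1/r^2+o(1)}$, and no convex monotone function of the linear margin distribution has a better exponent. In contrast, the basic linear ODM with weak regularization has error $\exp(-\Theta(m^{a(1-r)}))$. These rates hold in probability.

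## 1. Introduction

The support vector machine (SVM) selects a classifier by its minimum margin (Cortes and Vapnik, 1995). Work on boosting suggested that the rest of the margin distribution matters as well (Reyzin and Schapire, 2006; Gao and Zhou, 2013). Following this idea, Zhang and Zhou (2016) proposed ODM, which controls the mean and the variance of the margins. They also replaced the word "large" by "optimal" in the name of their method, since a better margin distribution need not be a larger one.

Two different proposals are combined here. One is to look at more than a single margin. The other is to pay for margins that are too *large*, as the variance does. The second is harder to justify. Bounds that count small margins, including the tight bound of Larsen and Schalburg (2025), never reward a decrease in a margin. One might therefore expect that a good one-sided objective can do whatever the variance does.

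In this paper, we show that this expectation fails on Gaussian classes. Our main results concern one fixed distribution, with covariance eigenvalues $j^{-a}$ and squared mean coefficients $j^{-1-ar}$, where $a>1$ and $0<r<1$. With Euclidean regularization, the errors from $m$ examples are as follows, in probability.

| Method | Error | $a=2,\ r=1/2$ |
|---|---|---|
| Linear hard-margin SVM | $m^{-1/r^2+o(1)}$ | $m^{-4+o(1)}$ |
| Best convex monotone function of the linear margin distribution | $m^{-1/r^2+o(1)}$ | $m^{-4+o(1)}$ |
| Best monotone objective over linear classifiers, RBF machines without offset, and two-layer networks | $m^{-\cot^2(\pi r/4)+o(1)}$ | $m^{-(3+2\sqrt2)+o(1)}$ |
| Basic linear ODM with $C\ge m^a$ | $\exp(-\Theta(m^{a(1-r)}))$ | $\exp(-\Theta(m))$ |

In the second and third rows, the objective and all parameters may be chosen with knowledge of both the sample and the distribution. Thus convex one-sided uses of the margin distribution give the same exponent as the minimum margin, while the variance changes the form of the learning curve. We also construct Gaussian classes in $\mathbb R^d$, depending on $m$, on which monotone objectives cannot beat the distribution-free rate $d/m$, although $d$ examples suffice for ODM.

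The lower bounds come from one observation. A monotone objective produces a classifier that is nondecreasing along *every* linear separator of the training set. Some of these separators carry the positive class onto a not very unlikely translate of the negative class.

Section 2 fixes the notation. Section 3 formulates monotone objectives, and Section 4 optimizes over all of them. Section 5 derives the learning curves. Section 6 reviews related work, and Section 7 concludes.

## 2. Preliminaries

The instance space is $\mathbb R^d$ or $\ell^2$. The training examples $(x_i,y_i)$, $1\le i\le m$, are i.i.d., and we write $z_i=y_ix_i$. A measurable function $f$ predicts $+1$ where $f>0$ and $-1$ elsewhere. Its margins are $\gamma_i=y_if(x_i)$, and $\operatorname{err}(f)$ is its probability of error. A vector $w$ stands for the function $\langle w,\cdot\rangle$.

Linear ODM minimizes
$$
\frac12\|w\|^2+\frac1m\sum_{i=1}^m\Big[C_1(1-D-\gamma_i)_+^2+C_2(\gamma_i-1-D)_+^2\Big].
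$$
By *basic ODM* we mean the case $D=0$ and $C_1=C_2=C$.

In the *Gaussian model* $(\mu,\Sigma)$, the label is uniform on $\{\pm1\}$ and $x\mid y\sim N(y\mu,\Sigma)$. Hence $z_i=\mu+\Sigma^{1/2}g_i$, where $g_i$ has independent standard normal coordinates. The margin of $w$ has mean $\langle w,\mu\rangle$ and variance $\|w\|_\Sigma^2=\langle w,\Sigma w\rangle$. With $\Phi$ the standard normal distribution function,
$$
\operatorname{err}(w)=\Phi(-S(w)),\qquad S(w)=\frac{\langle w,\mu\rangle}{\|w\|_\Sigma}.
$$
We set $0/0=0$ and allow infinite values.

The *power-law model* is the Gaussian model on $\ell^2$ with
$$
\Sigma=\operatorname{diag}(j^{-a}),\qquad \mu_j^2=j^{-1-ar},\qquad a>1,\quad 0<r<1.
$$
In this model, implicit constants may depend on $a$ and $r$. "With high probability" (w.h.p.) means with probability tending to one as $m\to\infty$, and random $o(1)$ terms tend to zero in probability.

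We use four standard facts. Below, $G$ is a matrix with $n$ rows and independent standard normal entries.

- **(F1)** The total variation distance between $N(x,\Sigma)$ and $N(x+2\Sigma^{1/2}q,\Sigma)$ is at most $1-2\Phi(-\|q\|)$.
- **(F2)** Let $\mathcal T$ be a nonempty closed subset of the unit sphere of $\mathbb R^k$, and let $W=\mathbb E\sup_{\alpha\in \mathcal T}\langle\alpha,\xi\rangle\le\sqrt k$ for $\xi\sim N(0,I_k)$. With probability at least $1-e^{-t^2/2}$, we have $\min_{\alpha\in \mathcal T}\|G\alpha\|\ge\sqrt{n-1}-W-t$ (Gordon, 1988).
- **(F3)** For a Hilbert–Schmidt operator $M$, with probability at least $1-e^{-n/2}$, we have $\|GM\|\le\|M\|_{\rm HS}+2\sqrt n\|M\|$. This follows from Chevet's inequality and Gaussian concentration.
- **(F4)** Given $m\ge2$ i.i.d. points in $\mathbb R^N$, with probability at least $1-1/m$, every halfspace $H$ contains at least $m\Pr(H)/2-O(N\log m)$ of them. This follows from the relative Vapnik–Chervonenkis inequality (Vapnik, 1998).

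## 3. Formulation

### 3.1. Monotone Objectives

Let $\Psi:\mathbb R^m\to\mathbb R\cup\{+\infty\}$ be nonincreasing in each coordinate. It need not be convex or continuous, and it may depend on the sample. A *monotone objective* is
$$
\tfrac12\|w\|^2+\Psi(\gamma_1,\ldots,\gamma_m), \tag{1}
$$
considered over one of the following families.

1. **Linear classifiers:** $f(x)=\langle w,x\rangle$.
2. **RBF machines:** $f(x)=\langle w,\phi(x)\rangle$, where $\phi$ is the feature map of $\exp(-\|x-x'\|^2/2\omega^2)$ for any $\omega>0$.
3. **Two-layer networks:** $f(x)=b_0+\sum_jc_j\sigma(\langle w_j,x\rangle+b_j)$, with any finite width and any nondecreasing $\sigma$. Here $\|w\|^2=\sum_j\|w_j\|^2$, and any penalty on $(b,c)$ may be added.

Hard-margin and soft-margin SVM are monotone. So are the logistic and exponential losses, maximization of the margin mean or of a margin quantile, and ODM with $C_2=0$. ODM with $C_2>0$ is not.

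### 3.2. Isotonic Classifiers

Let $K=\{\sum_i\alpha_iz_i:\alpha_i\ge0\}$. Call $v$ a *separator* if $\langle v,z_i\rangle\ge0$ for every $i$. Call $f$ *isotonic* if
$$
f(x)>0\ \Longrightarrow\ f(x+v)>0\qquad\text{for every $x$ and every separator $v$.}
$$

**Lemma 1.** *Every $w\in K$ is isotonic. In each of the three families, every local minimizer of (1) with finite value is isotonic.*

*Proof.* If $w\in K$ and $v$ is a separator, then $\langle w,v\rangle\ge0$. This gives the first claim.

Let $w_K$ be the projection of a vector $w$ onto the closed convex cone $K$. Then $w-w_K$ is orthogonal to $w_K$, and $\langle w-w_K,z_i\rangle\le0$ for all $i$. If $w\notin K$, moving from $w$ towards $w_K$ strictly lowers the norm and lowers no margin. Hence a linear local minimizer belongs to $K$.

The same argument in feature space shows that an RBF local minimizer has the form
$$
f(x)=e^{-\|x\|^2/2\omega^2}\sum_i\alpha_iy_ie^{\langle x,x_i\rangle/\omega^2},\qquad\alpha_i\ge0.
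$$
Since $y_i\langle v,x_i\rangle\ge0$, no term of the sum decreases when a separator $v$ is added to $x$.

For a network, fix $j$ with $c_j\ne0$ and move $\operatorname{sgn}(c_j)w_j$ towards its projection onto $K$. None of the numbers $y_ic_j\sigma(\langle w_j,x_i\rangle+b_j)$ decreases. At a local minimizer, therefore, $c_jw_j\in K$ for every $j$. It follows that $c_j\langle w_j,v\rangle\ge0$, so each term of $f$ is nondecreasing along $v$. ∎

If $\Psi$ and $\sigma$ are differentiable, the conclusion holds at every stationary point, since the stationarity equations express the weights as the same nonnegative combinations. It also holds for all iterates of the linear perceptron, and of linear gradient descent on a nonincreasing loss, when they start at zero.

## 4. Optimization

We first find the best isotonic classifier by duality. We then construct the primal and dual vectors needed in the power-law model.

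### 4.1. The Best Isotonic Classifier

**Theorem 1.** *Fix any Gaussian model and any sample, and let $S^*=\sup_{w\in K}S(w)$. Then*
$$
S^*=\inf\{\|q\|:\ \Sigma^{1/2}q-\mu\text{ is a separator}\}, \tag{2}
$$
*and*
$$
\inf_{f\text{ isotonic}}\operatorname{err}(f)=\Phi(-S^*).
$$

*Proof.* If $\Sigma^{1/2}q-\mu$ is a separator and $w\in K$, then
$$
\langle w,\mu\rangle\le\langle w,\Sigma^{1/2}q\rangle\le\|q\|\,\|w\|_\Sigma.
$$
Thus $S^*\le\|q\|$. Conversely, suppose $S^*<\infty$. The minimax theorem, with $q$ in the span of the vectors $\Sigma^{1/2}z_i$, gives
$$
\max_{\|q\|\le S^*}\ \min_{w\in\operatorname{conv}\{z_i\}}\langle w,\Sigma^{1/2}q-\mu\rangle
=\min_{w\in\operatorname{conv}\{z_i\}}\big(S^*\|w\|_\Sigma-\langle w,\mu\rangle\big)\ge0.
$$
So $v=\Sigma^{1/2}q-\mu$ is a separator for some $q$ with $\|q\|\le S^*$. This proves (2).

Let $f$ be isotonic, let $\xi\sim N(0,\Sigma)$, and put $p_\pm=\Pr(f(\pm\mu+\xi)>0)$. The vector $2v$ is a separator, and
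$$
\mu+\xi+2v=-\mu+\xi+2\Sigma^{1/2}q.
$$
Isotonicity and (F1) now give
$$
p_+\le\Pr\big(f(-\mu+\xi+2\Sigma^{1/2}q)>0\big)\le p_-+1-2\Phi(-S^*).
$$
Hence $\operatorname{err}(f)=(1-p_++p_-)/2\ge\Phi(-S^*)$. This inequality is trivial when $S^*=\infty$. Linear classifiers from $K$ approach it. ∎

Every $w=\sum_i\alpha_iz_i\in K$ minimizes (1) for $\Psi=-\sum_i\alpha_i\gamma_i$. Therefore $\Phi(-S^*)$ is exactly the infimum of the error over all monotone objectives. Allowing RBF kernels or a hidden layer does not lower it.

### 4.2. Primal and Dual Vectors

Consider the power-law model and put $\theta=\cot(\pi r/4)$. For a function $\varphi$ and $t>0$, define
$$
w_t=\varphi(t\Sigma)\mu,\qquad R(t)=\|\Sigma^{-1/2}(\mu-w_t)\|.
$$
By the Cauchy–Schwarz inequality, every vector $u$ satisfies
$$
\langle u,\mu\rangle-R(t)\|u\|_\Sigma\le\langle u,w_t\rangle. \tag{3}
$$

**Lemma 2.** *For each function $\varphi$ below, $R$ is continuous. As $t\to\infty$, the quantities $R(t)$, $\|w_t\|$ and $\|w_t\|_\Sigma$ are asymptotic to positive multiples of $t^{(1-r)/2}$, $t^{-r/2}$ and $t^{-(1+r)/2}$, respectively. Moreover:*

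1. *If $\varphi(s)=1/(1+s)$, then $S(w_t)/R(t)\to1/r$.*
2. *If $\varphi(s)=(1+cs)/(1+s^2)$ with $c\in\{1/\theta,-\theta\}$, then $S(w_t)/R(t)\to1/c$.*

*Proof.* Let $F$ be continuous with $|F(s)|\lesssim\min(1,1/s)$. The sum below is continuous in $t$, and it is a rescaled Riemann sum in the variable $j/t^{1/a}$. Dominated convergence gives
$$
t^r\sum_j\mu_j^2F(tj^{-a})\longrightarrow\frac1a\int_0^\infty F(s)s^{r-1}\,ds.
$$
Taking $F=\varphi,\ \varphi^2,\ s\varphi^2$ and $(1-\varphi)^2/s$ gives the stated orders. It also gives $S(w_t)/R(t)\to A/\sqrt{BT}$, where
$$
A=\int_0^\infty\varphi\,s^{r-1}ds,\qquad B=\int_0^\infty\varphi^2s^{r}ds,\qquad T=\int_0^\infty(1-\varphi)^2s^{r-2}ds.
$$

In the first case, beta integrals give $A=\pi/\sin(\pi r)$ and $B=T=rA$.

In the second case, use
$$
\int_0^\infty\frac{s^{p-1}ds}{1+s^2}=\frac{\pi}{2\sin(\pi p/2)},\qquad
\int_0^\infty\frac{s^{p-1}ds}{(1+s^2)^2}=\frac{(1-p/2)\pi}{2\sin(\pi p/2)},
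$$
for $p\in\{r,r+1\}$ and $p\in\{r+1,r+2,r+3\}$, respectively. With $\rho=\pi r/2$, we obtain
$$
A=\frac{\pi(\cot\rho+c)}{2\cos\rho},\qquad B+T=\frac{\pi(1+c^2)}{2\cos\rho},\qquad B-T=\frac{\pi r}{2}\Big(\frac{2c}{\sin\rho}-\frac{1-c^2}{\cos\rho}\Big).
$$
Both values of $c$ satisfy $\cot\rho=(1-c^2)/(2c)$. Hence $B=T$ and $A=B/c$. ∎

## 5. Analysis

Sections 5.1–5.3 concern the power-law model. Put
$$
\tau=\sqrt{2\log m},\qquad\tau_k=\sqrt{2\log(m/k)}.
$$
Let $L_k(u)$ be the average of the $k$ smallest margins of a vector $u$. The next lemma controls these averages simultaneously.

**Lemma 3.** *Fix $\eta\in(0,1)$. There is $\beta>0$ such that, w.h.p.,*
$$
L_k(u)\le\langle u,\mu\rangle-(\tau_k-\eta\tau)\|u\|_\Sigma+m^{-\beta}\quad\text{for all $k$ and all unit $u$.} \tag{4}
$$
*For any deterministic sequence of vectors $u=u_m$, w.h.p.,*
$$
L_k(u)\ge\langle u,\mu\rangle-(\tau_k+\eta\tau)\|u\|_\Sigma\quad\text{for all $k$.} \tag{5}
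$$

*Proof.* An average of $k$ independent standard normals has variance $1/k$. A union bound over subsets bounds the failure probability in (5) by
$$
\sum_k(em/k)^ke^{-k(\tau_k+\eta\tau)^2/2}\le\sum_k(em^{-\eta^2})^k\longrightarrow0.
$$

For (4), let $\bar z$ be the mean of the $z_i$. We have $L_k(u)\le\langle u,\bar z\rangle$, and $\|\bar z-\mu\|\le m^{-1/4}$ w.h.p. This settles the case $\tau_k\le\eta\tau$.

Otherwise, put $s=\tau_k-\eta\tau>0$. Then $s^2\le\tau_k^2-\eta^2\tau^2$, so $m\Phi(-s)\gtrsim km^{\eta^2}/\tau$. Let $N=\lfloor m^{\eta^2/2}\rfloor$, and let $u'$ consist of the first $N$ coordinates of $u$. By (F4), w.h.p. and simultaneously for all $u$ and all such $k$, at least $k$ indices satisfy
$$
\langle u',\Sigma^{1/2}g_i\rangle\le-s\|u'\|_\Sigma.
$$
Also $\|u'\|_\Sigma\ge\|u\|_\Sigma-N^{-a/2}$. By Gaussian concentration, w.h.p. the coordinates beyond $N$ of every $\Sigma^{1/2}g_i$ have norm $O(N^{(1-a)/2}+\tau N^{-a/2})$. Both corrections are bounded by negative powers of $m$, which proves (4). ∎

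### 5.1. All Monotone Objectives

**Theorem 2.** *In the power-law model,*
$$
\inf_{f\text{ isotonic}}\operatorname{err}(f)=m^{-\cot^2(\pi r/4)+o(1)}.
$$

*Proof.* By Theorem 1, it suffices to show that $S^*/\tau\to\theta$ in probability. Fix a small $\eta>0$.

Use Lemma 2 with $c=-\theta$, and choose $t\to\infty$ with $R(t)=(1+2\eta)\theta\tau$. The deterministic vector $v=-w_t$ satisfies $S(v)\sim(1+2\eta)\tau$. By (5) with $k=1$, it is a separator w.h.p. Since $v=\Sigma^{1/2}q-\mu$ with $\|q\|=R(t)$, equation (2) gives
$$
S^*\le(1+2\eta)\theta\tau.
$$

Next take $c=1/\theta$ and $R(t)=(1-\eta)\tau$. By (3) and (4), w.h.p.,
$$
\min_i\langle u,z_i\rangle\le\langle u,w_t\rangle+m^{-\beta}\qquad\text{for every unit }u.
$$
By the separation theorem, some $w\in\operatorname{conv}\{z_i\}$ lies within $m^{-\beta}$ of $w_t$. The parameter $t$ is of the order of a power of $\log m$. Lemma 2 therefore shows that both $\langle w_t,\mu\rangle$ and $\|w_t\|_\Sigma$ are much larger than $m^{-\beta}$. Consequently,
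$$
S^*\ge S(w)=(1+o(1))S(w_t)=(1-\eta+o(1))\theta\tau.
$$
Since $\eta$ is arbitrary, the theorem follows. ∎

### 5.2. Minimum Margin versus Margin Distribution

The best objective in Theorem 2 may treat each example differently. An objective depends only on the *margin distribution* when $\Psi$ is invariant under permutations. Among convex monotone objectives of this kind, the minimum margin already has the best exponent.

**Theorem 3.** *In the power-law model, the linear hard-margin SVM has error $m^{-1/r^2+o(1)}$. The infimum of the error over all linear minimizers of (1), with $\Psi$ convex, permutation invariant and nonincreasing, is also $m^{-1/r^2+o(1)}$.*

*Proof.* We compare every minimizer with one deterministic vector.

1) *The comparison vector.* Use $\varphi(s)=1/(1+s)$ and put $p=r/(1-r)$. Choose $t_0\to\infty$ with $R(t_0)=\tau$, and let
$$
\Gamma=\|w_{t_0}\|,\qquad u_0=w_{t_0}/\Gamma.
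$$
For a unit vector $u$, define
$$
\ell_u(x)=\frac{\langle u,\mu\rangle-x\tau\|u\|_\Sigma}{\Gamma}.
$$
This is a decreasing affine function whose zero is $S(u)/\tau$. For fixed $x>0$, apply (3) with $R(t)=x\tau$. Lemma 2 gives
$$
\sup_{\|u\|=1}\ell_u(x)\le x^{-p}+o(1). \tag{6}
$$
Since $\mu-w_{t_0}=t_0\Sigma w_{t_0}$, equality holds in (3) for $u_0$ and $t_0$. Thus $\ell_{u_0}(1)=1$. The zero of $\ell_{u_0}$ tends to $1/r=1+1/p$. Hence $\ell_{u_0}$ converges to
$$
\ell(x)=1+p(1-x),
$$
which is the tangent to $x^{-p}$ at $1$.

2) *Vectors that compete with it.* Fix a small $\delta>0$. Work on the event of Lemma 3 with $\eta=\delta^2$, where (5) is applied to $u_0$. Suppose that a unit vector $u$ satisfies
$$
L_k(u)\ge L_k(u_0)\quad\text{for some }k. \tag{7}
$$
Put $e=\ell_u-\ell$ and $x_k=\tau_k/\tau-\eta\in[-\eta,1-\eta]$. Since $m^{-\beta}=o(\Gamma)$, inequalities (4) and (5) give $\ell_u(x_k)\ge\ell_{u_0}(x_k+2\eta)-o(1)$. Together with (6), this yields, for large $m$,
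$$
e(x_k)\ge-O(\delta^2),\qquad e(1\pm\delta)\le O(\delta^2).
$$
Comparing $x_k$ with $1+\delta$ shows that the slope of the affine function $e$ is at most $O(\delta)$. So $e(x)\le O(\delta)x$ for $x\ge1+\delta$, and therefore
$$
S(u)/\tau\le1/r+O(\delta). \tag{8}
$$
If $k=1$, then $x_k=1-\delta^2$. Comparing it with $1-\delta$ shows that the slope is also at least $-O(\delta)$. So $e(x)\ge-O(\delta)x$ for $x\ge1$, and therefore
$$
S(u)/\tau\ge1/r-O(\delta). \tag{9}
$$

3) *The minimizers.* The $z_i$ are almost surely linearly independent, so the hard-margin SVM exists. Its direction maximizes $L_1$ on the unit sphere. Both (8) and (9) apply, which proves the first claim.

Now let $w\ne0$ minimize one of the stated objectives. Suppose that $u=w/\|w\|$ violates (7). For some $s<1$ close to $1$, the vector $w'=s\|w\|u_0$ then satisfies $L_k(w')\ge L_k(w)$ for all $k$. By the standard characterization of weak majorization (Marshall and Olkin, 1979), the margin vector of $w'$ is coordinatewise at least a convex combination of permutations of the margin vector of $w$. Its value of $\Psi$ is thus no larger, while its norm is smaller. This contradicts optimality.

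Hence (8) holds for all nonzero minimizers at once, and $w=0$ has error $1/2$. The hard-margin SVM is itself one of these minimizers, so the second claim follows. ∎

### 5.3. ODM

**Theorem 4.** *In the power-law model, let $\nu=a(1-r)$. For any deterministic choice $C\ge m^a$, basic linear ODM has error $\exp(-\Theta(m^\nu))$ w.h.p. Moreover, w.h.p. every linear classifier in the span of the training instances has error at least $\exp(-O(m^\nu))$.*

*Proof.* We use one estimate twice. Let $J=\{m+1,\ldots,3m\}$ and $h=(j^{a/2}\mu_j)_{j\in J}$, so that $\|h\|^2\asymp m^\nu$. Let $G$ be a standard Gaussian matrix with $m$ or $m-1$ rows, and let $G_J$ consist of its columns in $J$. Then, w.h.p.,
$$
\|sh+G_J^\top\alpha\|^2\gtrsim s^2m^\nu+m\|\alpha\|^2\qquad\text{for all }s,\alpha. \tag{10}
$$
Indeed, projecting onto $h^\perp$ and applying (F2) gives $\|sh+G_J^\top\alpha\|\gtrsim\sqrt m\|\alpha\|$. The bound on $|s|\,\|h\|$ then follows from the triangle inequality and $\|G_J\|\lesssim\sqrt m$.

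1) *The solution.* Let $\widehat\Sigma=m^{-1}\sum_i(z_i-\bar z)\otimes(z_i-\bar z)$ and $\kappa=1/(2C)\le m^{-a}$. After division by $C$, the objective is
$$
\kappa\|w\|^2+(1-\langle w,\bar z\rangle)^2+\langle w,\widehat\Sigma w\rangle.
$$
Its minimizer is a positive multiple of $w=M\bar z$, where $M=\kappa(\widehat\Sigma+\kappa I)^{-1}$ satisfies $0\preceq M\preceq I$. For a Gaussian sample, $\zeta=\bar z-\mu\sim N(0,\Sigma/m)$ is independent of $\widehat\Sigma$. We may also write $\widehat\Sigma=m^{-1}(G\Sigma^{1/2})^\top G\Sigma^{1/2}$, where $G$ has $m-1$ rows.

2) *The margin variance.* Split a vector $u$ into its first $\lfloor m/4\rfloor$ coordinates $u'$ and the remainder. Apply (F2) to the first block and (F3) to the second. W.h.p., for all $u$,
$$
\|G\Sigma^{1/2}u\|\ge\frac{\sqrt m}{4}\|u'\|_\Sigma-O(m^{(1-a)/2})\|u\|.
$$
Also $\|u-u'\|_\Sigma\lesssim m^{-a/2}\|u\|$. Hence $\Sigma\preceq O(1)(\widehat\Sigma+m^{-a}I)$. Since $M^{1/2}\widehat\Sigma M^{1/2}\preceq\kappa I$, it follows that
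$$
\|\Sigma^{1/2}M\Sigma^{1/2}\|=\|M^{1/2}\Sigma M^{1/2}\|\lesssim m^{-a}. \tag{11}
$$

3) *The margin mean.* Put $Q=\langle\mu,M\mu\rangle$. The operator $M$ is the identity on the kernel of $\widehat\Sigma$. Restricting to the coordinates in $J$ and using (10), we get
$$
Q\ge\min_\alpha\|\mu+\Sigma^{1/2}G^\top\alpha\|^2\gtrsim m^{\nu-a}.
$$
By (11) and $M\preceq I$, the $j$-th diagonal entry of $\Sigma^{1/2}M\Sigma^{1/2}$ is $O(\min(j^{-a},m^{-a}))$. On this event,
$$
\mathbb E\big[\langle\zeta,M\zeta\rangle\mid\widehat\Sigma\big]=\frac1m\operatorname{tr}(\Sigma^{1/2}M\Sigma^{1/2})\lesssim m^{-a}.
$$
Markov's inequality gives $\langle\zeta,M\zeta\rangle=o(Q)$ w.h.p. By Cauchy–Schwarz, both $\langle w,\mu\rangle=\langle\bar z,M\mu\rangle$ and $\langle\bar z,M\bar z\rangle$ equal $(1+o(1))Q$. Then (11) gives $\|w\|_\Sigma^2\lesssim m^{-a}Q$, so
$$
S(w)\gtrsim\sqrt{m^aQ}\gtrsim m^{\nu/2}.
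$$

4) *The span.* Now let $G$ have rows $g_1,\ldots,g_m$. Every vector in the span has the form $u=s\mu+\Sigma^{1/2}G^\top\alpha$. By (10),
$$
\|u\|_\Sigma\gtrsim m^{-a}\big(|s|m^{\nu/2}+\sqrt m\|\alpha\|\big).
$$
By Cauchy–Schwarz, the first $3m$ coordinates contribute $O(m^{\nu/2})\|u\|_\Sigma$ to $\langle u,\mu\rangle$. Let $\mu''$ be the remaining part of $\mu$. Then $\|\mu''\|^2\lesssim m^{\nu-a}$ and $\|\mu''\|_\Sigma^2\lesssim m^{\nu-2a}$. The vector $G\Sigma^{1/2}\mu''$ has $m$ independent $N(0,\|\mu''\|_\Sigma^2)$ entries. So w.h.p., for all such $u$,
$$
|\langle u,\mu''\rangle|\lesssim|s|m^{\nu-a}+\sqrt m\,m^{\nu/2-a}\|\alpha\|\lesssim m^{\nu/2}\|u\|_\Sigma.
$$
Thus $S(u)\lesssim m^{\nu/2}$ throughout the span, which contains the ODM solution. ∎

Theorems 2 and 4 give an exponential gap in sample size. In the power-law model, ODM trained on $O((\log m)^{1/\nu})$ examples is w.h.p. more accurate than every local minimizer of every monotone objective on $m$ examples.

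### 5.4. Finite Dimension

The barrier also occurs at errors that are not small. On every distribution in $\mathbb R^d$ that is strictly separable through the origin, the hard-margin SVM has expected error at most $d/(m+1)$, by the leave-one-out argument (Vapnik, 1998). Gaussianity does not let monotone objectives improve this order.

**Theorem 5.** *There is an absolute constant $c>0$ with the following property. For all $m\ge d\ge2$, there is a linearly separable Gaussian model in $\mathbb R^d$, with singular covariance, such that:*

1. *With probability at least $1/2$ over $m$ examples, every isotonic classifier has error at least $cd/m$.*
2. *On $d$ or more examples, the error of basic linear ODM almost surely tends to zero as $C\to\infty$.*

*Proof.* Define $\Delta\ge1$ by $\Phi(-\Delta)=c_0d/m$, where $c_0$ is a small absolute constant. Let
$$
z_i=(z_i',\varepsilon),\qquad z_i'\sim N(\Delta e_1,I_{d-1}),
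$$
with $\varepsilon>0$ chosen below. Almost surely, any $d$ of the $z_i$ are linearly independent. Thus $e_d/\varepsilon$ is the only vector whose margins all equal $1$. ODM converges to it as $C\to\infty$, which proves the second claim.

We next show that the $z_i'$ have a strict separator with probability at least $3/4$. Let $\chi_i\sim N(\Delta,1)$ be their first coordinates, and let $d_0$ be a large absolute constant. If $d\le d_0$, all $\chi_i$ are positive with probability at least $1-c_0d_0\ge3/4$.

Suppose $d>d_0$. Let $G$ be the $(d-2)\times m$ matrix of the other coordinates, and put
$$
\mathcal T=\{\alpha\ge0:\ \|\alpha\|=1,\ \langle\alpha,\chi\rangle\le0\}.
$$
If there is no strict separator, then $0\in\operatorname{conv}\{z_i'\}$, so $G\alpha=0$ for some $\alpha\in\mathcal T$. For $\alpha\in \mathcal T$ and an independent $\xi\sim N(0,I_m)$,
$$
\langle\alpha,\xi\rangle\le\|(\xi-\Delta\chi)_+\|.
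$$
Put $s=\Delta^2/\sqrt{1+\Delta^2}\ge\Delta-1/(2\Delta)$. We use the Gaussian tail estimates $\mathbb E(\xi_1-s)_+^2\le2\Phi(-s)/s^2$ and $\Phi(-\Delta\pm1/\Delta)\asymp\Phi(-\Delta)$. They give
$$
\mathbb E\|(\xi-\Delta\chi)_+\|^2=m(1+\Delta^2)\,\mathbb E(\xi_1-s)_+^2\le8m\Phi(-s)\lesssim c_0d.
$$
For small $c_0$, Markov's inequality shows that, with probability at least $7/8$, the set $\mathcal T$ is empty or has $W\le\sqrt{d-2}/2$. On this event, (F2) excludes $G\alpha=0$ on $\mathcal T$ with conditional probability at least $7/8$. This proves strict separability with probability at least $3/4$.

We can therefore fix $\varepsilon$ so small that, with probability at least $1/2$, some $v'$ satisfies $\|v'\|\le1/\Delta$ and $\langle v',z_i'\rangle\ge\varepsilon^2$ for all $i$. Then $v=(v',-\varepsilon)$ is a separator, and
$$
\mu+v=(\Delta e_1+v',0).
$$
By Theorem 1, every isotonic classifier has error at least $\Phi(-\Delta-1/\Delta)\ge cd/m$. ∎

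## 6. Related Work

Zhang and Zhou (2016) supported ODM with leave-one-out upper bounds and experiments. Qian et al. (2022) gave a bound involving the margin mean and semi-variance. Larsen and Schalburg (2025) obtained tight worst-case margin bounds for halfspaces. Such bounds do not determine whether one objective outperforms another on a given distribution.

The closest precedent for our question is Puli et al. (2023). They showed that margin maximization can prefer a shortcut to a perfectly predictive feature, whereas uniform margins select the latter. Nagarajan et al. (2021) studied a related geometric failure, and Shivaswamy and Jebara (2010) proposed bounding the spread of the predictions. The small perfect feature in Theorem 5 follows the idea of these examples. Our results add an exact barrier for all monotone objectives in three families, and its exponent on a fixed distribution.

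The convex hull description of SVM is developed by Bennett and Bredensteiner (2000), and the geometry of covariance ellipsoids by Lanckriet et al. (2002). Goodman (1988) showed that a Gaussian sample, scaled by $\sqrt{2\log m}$, approaches its covariance ellipsoid. The case $k=1$ of Lemma 3 is a quantitative form of this principle. Expressing network weights through the training examples at stationarity is also standard (Lyu and Li, 2020). Warmuth and Vishwanathan (2005) proved lower bounds for learners confined to the span of the instances, whereas our separation is between the span and the cone.

Delaigle and Hall (2012) showed that infinite-dimensional Gaussian classes can be classified almost perfectly when $\|\Sigma^{-1/2}\mu\|=\infty$, as in our power-law model. The spectral splitting used for Theorem 4 is familiar from Bartlett et al. (2020). Mai and Liao (2019) found the square loss optimal in an analysis of Gaussian mixtures with dimension proportional to sample size.

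Other distributions behave differently. Cui et al. (2023) derived power laws for both SVM and ridge classification when a hyperplane labels a single Gaussian population. Cabannes and Vigogna (2023) gave conditions under which SVM converges exponentially fast. In sufficiently overparameterized models, SVM and least squares coincide (Muthukumar et al., 2021). We make no claim that ODM is better on every distribution.

## 7. Conclusions

For Gaussian classes with power-law spectra, the benefit of ODM comes from its penalty on large margins. Convex monotone functions of the linear margin distribution have no better exponent than the minimum margin. Arbitrary monotone objectives still obey a power law, even with an RBF kernel or a hidden layer. Basic ODM reaches the same accuracy with exponentially fewer examples.

The barrier relies on Euclidean regularization. It does not cover whitening by the empirical second moment, which replaces $\|w\|^2$ by the mean squared margin and so also penalizes large margins. Whether similar barriers hold for $\ell_1$ regularization, general kernels or deeper networks remains open.
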